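# THE CRITICAL STEP SIZE FOR SPLIT COMMON FIXED POINT PROBLEMS AND NORM-ONE PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\ne0$ be a bounded linear operator from a Hilbert space $H$ into a uniformly convex and smooth Banach space $E$. We study the viscosity algorithm of Eslamian, Shehu and Iyiola when its split step sizes take the critical value $(1-\kappa)/\|A\|^2$ and its viscosity parameters satisfy Wittmann's conditions. For demiclosed demimetric mappings, convergence is guaranteed if and only if $A$ has rank one. For metric resolvents, strong convergence holds if the monotone operators are paramonotone, if $A$ has dense range or rank two, and for a generic $A$. Our main result concerns isometric $A$ and uniformly smooth $E$. In this case the algorithm converges for all solvable problems with metric resolvents, all contractions and all Wittmann sequences if and only if $\dim H\le2$ or $A(H)$ is the range of a norm-one projection.

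**Key Words and Phrases:** Split common fixed point problem, demimetric mapping, metric resolvent, viscosity method, norm-one projection.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 46B20.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $E$ is a uniformly convex and smooth real Banach space with duality mapping $J$, and $A:H\to E$ is a nonzero bounded linear operator. Given $T:H\to H$ and $S:E\to E$, the split common fixed point problem asks for
$$x\in Fix(T)\quad\text{such that}\quad Ax\in Fix(S).$$
In Hilbert spaces it goes back to Censor and Segal [7]. To treat Banach spaces, Takahashi [19] called a mapping $S$ with fixed points *$\kappa$-demimetric*, where $\kappa<1$, if
$$\langle y-q,J(y-Sy)\rangle\ge\frac{1-\kappa}{2}\|y-Sy\|^2\qquad(y\in E,\ q\in Fix(S)).$$
Halpern-type methods for such split problems are studied in [16, 20].

Eslamian, Shehu and Iyiola [8] combined this problem with a system of variational inequalities, which they handled by the subgradient extragradient method [6, 13]. When only one mapping $S$ is present, their algorithm is
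$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Rx_n,\qquad R=I-\theta A^*J(I-S)A,\tag{1.1}$$
where $f$ is a contraction. Their theorem is stated for $0<\theta\le(1-\kappa)/\|A\|^2$. Its proof derives $Ax_n-SAx_n\to0$ from a term whose coefficient vanishes when
$$\theta=\frac{1-\kappa}{\|A\|^2}.$$
We call this step size *critical*, and we ask **for which operators $A$ the critical step size can be used.**

If $E$ is a Hilbert space and $S$ is a $\kappa$-strict pseudo-contraction, then $R$ is nonexpansive at the critical step. The following theorem of Wittmann [21] and Xu [22] then applies.

**Theorem 1.1.** *Let $R:H\to H$ be nonexpansive with $Fix(R)\neq\emptyset$, let $f$ be a contraction, and let $\{\beta_n\}\subset(0,1)$ satisfy*
$$\beta_n\to0,\qquad\sum_n\beta_n=\infty,\qquad\sum_n|\beta_{n+1}-\beta_n|<\infty.\tag{W}$$
*Then $x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Rx_n$ converges strongly to the point $x^\star=P_{Fix(R)}f(x^\star)$.*

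The last condition in (W) cannot simply be omitted [18]. The critical step matters in practice: when $A=I$ and $S$ is a resolvent, it is the step of the accelerated proximal point method [12, 14].

If $E$ is not a Hilbert space, $R$ need not be Lipschitz continuous, even when $S$ is a metric projection. It is only quasi-nonexpansive. The convergence theorems known to us for general quasi-nonexpansive mappings use averaging or strong quasi-nonexpansiveness [9, 15], and neither is available at the critical step.

Under (W), we prove the following.

1. The critical step works for all demiclosed demimetric mappings if and only if $A$ has rank one (Theorems 3.1 and 4.1). In particular, the endpoint case of [8, Theorem 3.1] is false for every $A$ of rank at least two.
2. It works for metric projections with every $A$. It works for all metric resolvents if $A$ has dense range, has rank two, or belongs to a certain dense $G_\delta$ set of operators (Theorem 3.1).
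3. If $A$ is an isometry and $E$ is also uniformly smooth, it works for all metric resolvents if and only if $\dim H\le2$ or $A(H)$ is the range of a norm-one projection (Theorem 4.2).

The positive results hold for the full algorithm of [8]. Their proof averages over long windows of iterates, in the spirit of Baillon's ergodic theorem [2]. These averages solve the pulled-back inclusion $0\in A^*BAx$, where $B$ is the underlying monotone operator, while the split problem requires $0\in BAx$. Norm-one projections close this gap.

## 2. Preliminaries

We write $|\cdot|$ for the norm of $H$, and $\|\cdot\|$ for the norms of $E$ and $E^*$. The mapping $J$ is a homogeneous, norm-to-weak continuous bijection. If $E$ is uniformly smooth, $J$ is uniformly continuous on bounded sets. A subspace is *$1$-complemented* if it is the range of a linear projection of norm one.

The mapping $I-S$ is *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$ imply $Sy=y$. The fixed point set of a demimetric mapping is closed and convex [19].

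Let $B\subset E\times E^*$ be maximal monotone. For each $y\in E$ there is exactly one point $s=Q_By$ with $J(y-s)\in Bs$ (see [17]). The mapping $Q_B$ is the *metric resolvent* of $B$. If $B^{-1}0\ne\emptyset$, then $Q_B$ is $(-1)$-demimetric, $Fix(Q_B)=B^{-1}0$, and $I-Q_B$ is demiclosed at zero. We call
$$I-\tfrac{2}{1-\kappa}(I-Q_B)$$
the *$\kappa$-relaxed metric resolvent* of $B$. In a Hilbert space these mappings are exactly the $\kappa$-strict pseudo-contractions; see [5].

The operator $B$ is *paramonotone* if $\varphi\in Bs$, $\psi\in Bq$ and $\langle s-q,\varphi-\psi\rangle=0$ imply $\psi\in Bs$. Subdifferentials have this property. This includes normal cone operators, whose metric resolvents are the metric projections.

The operator $A$ is *absolutely strongly exposing* if there is a unit vector $h_0$ such that every sequence of unit vectors $h_n$ with $\|Ah_n\|\to\|A\|$ has a subsequence converging to $h_0$ or $-h_0$. By a theorem of Bourgain [3], these operators form a dense $G_\delta$ subset of $\mathcal L(H,E)$.

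For a closed convex set $C\subset H$, we put $VI(C,F)=\{x\in C:\langle Fx,y-x\rangle\ge0\ \forall y\in C\}$.

**Lemma 2.1.** ([6, 13]) *Let $F$ be monotone and $L$-Lipschitz on $H$, let $p\in VI(C,F)$, $z\in H$ and $\lambda>0$. Put $u=P_C(z-\lambda Fz)$, and let $v$ be the projection of $z-\lambda Fu$ onto $\{x:\langle z-\lambda Fz-u,x-u\rangle\le0\}$. Then*
$$|v-p|^2\le|z-p|^2-(1-\lambda L)(|z-u|^2+|v-u|^2).$$

The next lemma is an averaged version of a lemma of He and Yang [11].

**Lemma 2.2.** *Let $\{\beta_n\}$ satisfy (W) and let $c>0$. Let $d_n,\ell_n\ge0$, let $\{d_n\}$ and $\{a_n\}$ be bounded, and suppose that, for large $n$,*
$$d_{n+1}\le(1-c\beta_n)d_n-\ell_n+\beta_na_n+O(\beta_n^2).$$
*Assume that*
$$\liminf_{N\to\infty}\frac1N\sum_{j<N}a^j\le0$$
*whenever $n_l\to\infty$, $\ell_{n_l+j}\to0$ and $a_{n_l+j}\to a^j$ for every $j\ge0$. Then $d_n\to0$.*

*Proof.* Fix $\varepsilon>0$. There is an integer $L$ such that every $n\ge L$ satisfies at least one of the conditions
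$$\max_{j<L}\ell_{n+j}>\frac1L,\qquad\qquad\sum_{j<N}a_{n+j}\le\varepsilon N\ \text{ for some }1\le N\le L.$$
Otherwise, choose for each $L$ an index $n_L\ge L$ violating both. A diagonal subsequence then contradicts the assumption.

Starting at a large index, divide the integers into consecutive blocks $I$, of length $L$ in the first case and $N$ in the second. Put $b_I=\sum_I\beta_n$ and $\sigma_I=\sum_I|\beta_{n+1}-\beta_n|$. With constants $C$ independent of the block, all sufficiently late blocks satisfy
$$\sum_I(\beta_na_n-\ell_n)\le\varepsilon b_I+C\sigma_I.$$
In the first case the left side is negative. In the second case we use $|\beta_n-b_I/N|\le\sigma_I$.

Let $d'$ and $d''$ be the values of $d_n$ at the beginning of $I$ and of the next block. On $I$ we have $d''-Cb_I\le d_n\le d'+Cb_I$. Summing the recursion gives, for late blocks,
$$(1+cb_I)d''\le d'+2\varepsilon b_I+C\sigma_I.$$
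Hence
$$(d''-2\varepsilon/c)_+\le\frac{(d'-2\varepsilon/c)_+}{1+cb_I}+C\sigma_I.$$
Since $\sum b_I=\infty$ and $\sum\sigma_I<\infty$, we obtain $\limsup d_n\le2\varepsilon/c$. □

The link between linearity of $J$ on a subspace and norm-one projections is due to Calvert [4]. The use of spherical harmonics below follows Gleason [10].

**Lemma 2.3.** *Let $A$ be an isometry. Then $A^*JA=I$. If $\dim H\ge3$ and $A(H)$ is not $1$-complemented, there are unit vectors $h_0,h_1,h_2$ with*
$$h_0+h_1+h_2=0,\qquad JAh_0+JAh_1+JAh_2\ne0.$$

*Proof.* Differentiating $\|Ah\|^2=|h|^2$ gives $A^*JA=I$. Suppose that no such triple exists. Fix $\delta\in E$ and a three-dimensional subspace of $H$, with unit sphere $\mathbb S$.

Consider the continuous functions on $\mathbb S$ whose values add up to zero on every triple with zero sum. They form a closed rotation-invariant space. This space contains the spherical harmonic components of its members. If it contains one nonzero harmonic of degree $l$, then by irreducibility it contains all of them.

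For odd $l\ge3$, the harmonic $P_l^3(\cos\vartheta)\cos3\phi$ has sum $3P_l^3(0)\ne0$ on the equatorial triple $\phi=0,\pm2\pi/3$. So the odd function $h\mapsto\langle\delta,JAh\rangle$, which belongs to the space, is a harmonic of degree one.

By homogeneity, $W=JA$ is therefore linear. Since $\|W\|=1$ and $W^*A=I$, the operator $AW^*$ is a norm-one projection onto $A(H)$, a contradiction. □

## 3. Algorithm and convergence analysis

For $i=1,\dots,m$, let $T^{(i)}:H\to H$ be $\mu^{(i)}$-demimetric and let $S^{(i)}:E\to E$ be $\kappa^{(i)}$-demimetric, with $I-T^{(i)}$ and $I-S^{(i)}$ demiclosed at zero. Let $C^{(i)}\subset H$ be closed and convex. Let $F^{(i)}$ be monotone and $L^{(i)}$-Lipschitz on all of $H$. Put
$$D=\bigcap_i\big(VI(C^{(i)},F^{(i)})\cap Fix(T^{(i)})\big),\qquad\Omega=\Big\{x\in D:Ax\in\bigcap_iFix(S^{(i)})\Big\},$$
and assume $\Omega\ne\emptyset$. Let $f:H\to H$ be a contraction with constant $k<1$. Starting from $x_1\in H$, the algorithm of [8] is
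$$\begin{cases}
z_n=x_n-\sum_i\alpha_n^{(i)}\theta^{(i)}A^*J(Ax_n-S^{(i)}Ax_n),\\
u_n^{(i)}=P_{C^{(i)}}(z_n-\lambda^{(i)}F^{(i)}z_n),\\
H_n^{(i)}=\{x:\langle z_n-\lambda^{(i)}F^{(i)}z_n-u_n^{(i)},x-u_n^{(i)}\rangle\le0\},\\
v_n^{(i)}=P_{H_n^{(i)}}(z_n-\lambda^{(i)}F^{(i)}u_n^{(i)}),\\
w_n^{(i)}=v_n^{(i)}+\frac{1-\mu^{(i)}}3(T^{(i)}v_n^{(i)}-v_n^{(i)}),\\
x_{n+1}=\beta_nf(x_n)+\sum_i\beta_n^{(i)}w_n^{(i)}.
\end{cases}\tag{3.1}$$
The parameters are positive and satisfy:

- (i) $\sum_i\alpha_n^{(i)}=\beta_n+\sum_i\beta_n^{(i)}=1$;
- (ii) $\liminf_n\alpha_n^{(i)}>0$ and $\liminf_n\beta_n^{(i)}>0$ for each $i$;
- (iii) $\lambda^{(i)}L^{(i)}<1$ and $\theta^{(i)}\le(1-\kappa^{(i)})/\|A\|^2$ for each $i$.

**Theorem 3.1.** *In addition to the above, assume (W) and one of the following.*

- *(a) At least one $\theta^{(i)}$ is smaller than its critical value.*
- *(b) $A$ has rank one.*
- *(c) Each $S^{(i)}$ is the $\kappa^{(i)}$-relaxed metric resolvent of a maximal monotone operator $B^{(i)}$, and one of the following holds:*
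  - *(c1) each $B^{(i)}$ is paramonotone;*
  - *(c2) $A$ has dense range, or $E$ is uniformly smooth and $\overline{A(H)}$ is $1$-complemented;*
  - *(c3) $A$ is absolutely strongly exposing;*
  - *(c4) $A$ has rank two.*

*Then $\{x_n\}$ converges strongly to the unique point $x^\star\in\Omega$ with*
$$\langle x^\star-f(x^\star),x-x^\star\rangle\ge0\qquad\forall x\in\Omega.$$

*Proof.* Replace $S^{(i)}$ by $I-\frac{1-\kappa^{(i)}}2(I-S^{(i)})$, rescale the norm of $E$, and rescale $\theta^{(i)}$ accordingly. This leaves the iterates unchanged, so we may assume
$$\kappa^{(i)}=-1,\qquad\|A\|=1,\qquad0<\theta^{(i)}\le2.\tag{3.2}$$
The set $\Omega$ is closed and convex. Let $p=x^\star$ be the fixed point of the contraction $P_\Omega f$.

*Step 1. The basic recursion.* Suppressing the index $i$, write
$$s_n=SAx_n,\quad r_n=Ax_n-s_n,\quad\varphi_n=Jr_n,\quad h_n=A^*\varphi_n,\quad z_n^{(i)}=x_n-\theta h_n.$$
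Expanding the square gives
$$|x_n-p|^2-|z_n^{(i)}-p|^2=2\theta\langle s_n-Ap,\varphi_n\rangle+\theta(2-\theta)\|r_n\|^2+\theta^2(\|r_n\|^2-|h_n|^2).\tag{3.3}$$
All three terms on the right are nonnegative. The demimetric inequality for $T^{(i)}$ gives
$$|w_n^{(i)}-p|^2\le|v_n^{(i)}-p|^2-\tfrac29(1-\mu^{(i)})^2|T^{(i)}v_n^{(i)}-v_n^{(i)}|^2.$$

Put $y_n=(1-\beta_n)^{-1}\sum_i\beta_n^{(i)}w_n^{(i)}$ and $\ell_n=|x_n-p|^2-|y_n-p|^2$. By (ii), Lemma 2.1 and the variance identity for convex combinations, there is $c_0>0$ with
$$\begin{aligned}\ell_n\ge c_0\sum_i\Big(&|x_n-p|^2-|z_n^{(i)}-p|^2+|z_n^{(i)}-z_n|^2\\&+|z_n-u_n^{(i)}|^2+|v_n^{(i)}-u_n^{(i)}|^2+|T^{(i)}v_n^{(i)}-v_n^{(i)}|^2\Big).\end{aligned}\tag{3.4}$$
In particular $|y_n-p|\le|x_n-p|$, so
$$|x_{n+1}-p|\le\max\Big\{|x_n-p|,\frac{|f(p)-p|}{1-k}\Big\}.$$
Thus $\{x_n\}$ is bounded, and so are the other sequences above.

Let $d_n=|x_n-p|^2$ and $a_n=2\langle f(p)-p,x_{n+1}-p\rangle$. We expand $x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n$ and use $\langle f(x_n)-f(p),y_n-p\rangle\le kd_n$. For $\beta_n\le1/4$ this yields
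$$d_{n+1}\le(1-2(1-k)\beta_n)d_n-\tfrac12\ell_n+\beta_na_n+O(\beta_n^2).$$

*Step 2. Limit trajectories.* To apply Lemma 2.2, suppose that $n_l\to\infty$ and $\ell_{n_l+j}\to0$ for every $j\ge0$. Limits in $n$ are now taken along $n=n_l+j$, with $j$ fixed. After a diagonal extraction, $x_n\rightharpoonup x^j$, and $\varphi_n\rightharpoonup\varphi^j$ for each $i$.

Let $\bar x$ be a weak cluster point of the means $N^{-1}\sum_{j<N}x^j$. It suffices to prove $\bar x\in\Omega$, because then $\langle f(p)-p,\bar x-p\rangle\le0$.

By (3.4), the points $z_n$, $z_n^{(i)}$, $u_n^{(i)}$, $v_n^{(i)}$ and $x_{n+1}$ differ by null sequences. Hence $x^{j+1}\in C^{(i)}$, and demiclosedness gives $x^{j+1}\in Fix(T^{(i)})$. For $x\in C^{(i)}$, monotonicity and the projection inequality give
$$\lambda\langle Fx,u_n-x\rangle\le\langle z_n-u_n+\lambda(Fu_n-Fz_n),u_n-x\rangle\to0.$$
By Minty's lemma, $x^{j+1}\in VI(C^{(i)},F^{(i)})$. Therefore $\bar x\in D$. It remains to prove $A\bar x\in Fix(S^{(i)})$ for each $i$.

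In case (a), (3.3) gives $r_n\to0$ for one index, so $z_n-x_n\to0$. Hence $h_n\to0$ for every index, and the last term of (3.3) gives $r_n\to0$ for every index. Thus $Ax^j\in Fix(S^{(i)})$ for all $i,j$, which settles (a).

*Step 3. Critical steps.* We may now assume that all $\theta^{(i)}$ equal $2$. Fix $i$. From (3.3) and (3.4),
$$\langle s_n-Ap,\varphi_n\rangle\to0,\qquad\|r_n\|-|h_n|\to0.\tag{3.5}$$
Moreover $\|Ah_n\|\le\|r_n\|=\|\varphi_n\|$ and $\langle r_n+Ah_n,\varphi_n\rangle=\|r_n\|^2+|h_n|^2$. Uniform convexity therefore gives
$$r_n-Ah_n\to0.\tag{3.6}$$
Put $h^j=A^*\varphi^j$ and $\hat x^j=\frac12(x^j+x^{j+1})$. Then
$$x^{j+1}=x^j-2h^j,\qquad s_n\rightharpoonup A\hat x^j.$$
If $A$ has finite rank, then $h_n\to h^j$ and $s_n\to A\hat x^j$ in norm, and (3.5) gives
$$\langle\hat x^j-p,h^j\rangle=0.\tag{3.7}$$

Consider case (b). If $h^j\ne0$, then $h^j$ spans $(\ker A)^\perp$, so $A\hat x^j=Ap$. If $h^j=0$, then $r_n\to0$ and $A\hat x^j=Ax^j\in Fix(S)$. In both cases $A\hat x^j\in Fix(S)$, and averaging settles (b).

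*Step 4. Resolvents.* Now $\varphi_n\in Bs_n$. Let $\psi\in Bq$. Passing to the limit in $\langle s_n-q,\varphi_n-\psi\rangle\ge0$ and using (3.5), we get
$$\langle Ap-q,\varphi^j\rangle-\langle A\hat x^j-q,\psi\rangle\ge0.$$
This inequality is affine in $(\hat x^j,\varphi^j)$, so it can be averaged. Along a subsequence of the means defining $\bar x$, the means of $\varphi^j$ converge weakly to some $\bar\varphi$. The sum of the $h^j$ telescopes, so $A^*\bar\varphi=0$. In particular $\langle Ap,\bar\varphi\rangle=\langle A\bar x,\bar\varphi\rangle=0$, and the averaged inequality becomes $\langle A\bar x-q,\bar\varphi-\psi\rangle\ge0$. By maximality,
$$\bar\varphi\in B(A\bar x),\qquad A^*\bar\varphi=0.\tag{3.8}$$
We must show that $0\in B(A\bar x)$.

(c1) We have $0\in B(Ap)$ and $\langle A\bar x-Ap,\bar\varphi\rangle=0$, so paramonotonicity applies.

(c2) If $A$ has dense range, then $\bar\varphi=0$. Otherwise let $\Pi$ be a norm-one projection onto $\overline{A(H)}$. Smoothness gives $\Pi^*JAh=JAh$ for all $h$. By (3.6) and uniform smoothness, $\varphi_n-JAh_n\to0$. Hence $\Pi^*\varphi^j=\varphi^j$ and $\bar\varphi=\Pi^*\bar\varphi$. The latter is zero because $\bar\varphi$ annihilates $A(H)$.

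(c3) By (3.5) and (3.6), $\|Ah_n\|-|h_n|\to0$. So a subsequence of $h_n$ converges to a multiple of the exposed vector $h_0$. By (3.6), each $\varphi^j$ is a multiple of $JAh_0$, and hence so is $\bar\varphi$. Since $\langle Ah_0,\bar\varphi\rangle=0$, we get $\bar\varphi=0$.

(c4) Here $\varphi^j=JAh^j\in B(A\hat x^j)$. Let $\omega_j$ and $\bar\omega$ be the components of $x^j-p$ and $\bar x-p$ in the plane $(\ker A)^\perp$. By (3.7), $|\omega_j|$ is constant. Monotonicity gives $\langle\hat x^j-\hat x^l,h^j-h^l\rangle\ge0$, that is,
$$\langle\omega_{j+1},\omega_{l+1}\rangle\ge\langle\omega_j,\omega_l\rangle.$$
Averaging in $l$ shows that $\langle\omega_j,\bar\omega\rangle$ is nondecreasing. Its limit must be $|\bar\omega|^2$.

If $\bar\omega=0$, then $A\bar x=Ap$ and we are done. Otherwise the cluster points of $\omega_j$ lie in a set $\{\bar\omega+v,\bar\omega-v\}$ with $v\perp\bar\omega$. If $v\ne0$, both points are cluster points, since $\bar\omega$ is a limit of means. The sequence then passes infinitely often between their neighbourhoods, in both directions.

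Whether or not $v=0$, there are thus subsequences along which $(A\hat x^j,h^j)$ tends to $(A\bar x,v)$ and to $(A\bar x,-v)$. Hence $\pm JAv\in B(A\bar x)$, and $0\in B(A\bar x)$ by convexity.

Lemma 2.2 now gives $x_n\to p$. □

## 4. Divergence at the critical step size

Take $m=1$, $T^{(1)}=I$, $F^{(1)}=0$ and $C^{(1)}=H$. Repeating these data gives the same iterates for any $m$. With the normalization (3.2) and the critical step, (3.1) becomes
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Rx_n,\qquad R=I-2A^*J(I-S)A.\tag{4.1}$$
The normalization is reversible, so the examples below exist for every $\kappa<1$.

**Theorem 4.1.** *Let $A$ have rank at least two, and let $\{\beta_n\}\subset(0,1)$ satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$. There are a $(-1)$-demimetric mapping $S$ with $I-S$ demiclosed at zero, a constant mapping $f$, and a starting point for which (4.1) satisfies $\inf_n\operatorname{dist}(x_n,\Omega)>0$.*

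*Proof.* Choose unit functionals $\psi_i$ such that $|A^*\psi_i|\to1$ and $A^*\psi_i$ converges weakly. Since $A^*$ has rank at least two, there is a unit vector $u=A^*\chi$ orthogonal to this weak limit. Replace $\psi_i$ by the normalization of $\psi_i-\langle u,A^*\psi_i\rangle\chi$. Then
$$A^*\psi_i=a_ie_i,\qquad|e_i|=1,\qquad e_i\perp u,\qquad0<a_i\le1,\qquad a_i\to1.$$
Put $M=1+\|\chi\|$, $d=1/(16M^2)$ and $\bar\beta=\sup\beta_n<1$. Let $f\equiv u$ and $x_1=u$.

We first construct the orbit. A *step along $\psi$* has the form
$$x_{n+1}=\beta_nu+(1-\beta_n)(x_n-2A^*\varphi_n),\qquad\varphi_n=\vartheta\,\frac{\langle Ax_n,\psi\rangle}{\|\psi\|^2}\,\psi,\quad0<\vartheta\le1.$$
Such a step satisfies $\langle Ax_n,\varphi_n\rangle\ge\|\varphi_n\|^2$. It therefore keeps the orbit in the unit ball of $(\ker A)^\perp$.

We proceed in stages, each beginning at an index $n$ with $\langle x_n,u\rangle\ge1/2$. Let $N>n$ be the first index with $\prod_{l=n}^{N-1}(1-\beta_l)\le1/4$. This product is at least $(1-\bar\beta)/4$. Choose $i$ and $\vartheta_0<1$ such that $2\vartheta_0a_i^2-1\ge2^{-1/(N-n)}$. In particular $\vartheta_0,a_i\ge1/2$. All steps in the stage use $\vartheta\in[\vartheta_0,1]$.

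If $|\langle x_n,e_i\rangle|\ge d$, take the first step along $\psi_i$. Otherwise take it along $\chi+\psi_i$. In the latter case $\langle Ax_n,\chi+\psi_i\rangle\ge1/4$, so
$$\|\varphi_n\|\ge\frac1{8M},\qquad|\langle x_n-2A^*\varphi_n,e_i\rangle|\ge\frac1{8M^2}-d=d.$$
Take the remaining steps of the stage along $\psi_i$. Each multiplies the $e_i$-coordinate by $(1-\beta_l)(1-2\vartheta a_i^2)$, and multiplies $1-\langle x,u\rangle$ by $1-\beta_l$. Consequently $\langle x_N,u\rangle\ge1/2$, so a new stage can begin. Moreover, at every step,
$$\|\varphi_l\|\ge d_0:=d(1-\bar\beta)/32.$$
Since $A^*\varphi_l\ne0$, we can choose each $\vartheta$ so that all the iterates are distinct. Then the points $Ax_l$ are distinct too.

Define $S(Ax_l)=Ax_l-J^{-1}\varphi_l$, and $Sy=0$ at all other points. We have $\|Ax_l\|\ge\|\varphi_l\|\ge d_0$. Hence $Fix(S)=\{0\}$ and $S$ is $(-1)$-demimetric. If $y_n-Sy_n\to0$, then $y_n$ eventually avoids the points $Ax_l$, so $y_n\to0$. This proves demiclosedness. Finally, $\Omega=\ker A$ and $\operatorname{dist}(x_l,\Omega)\ge d_0$. □

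We now come to the main result.

**Theorem 4.2.** *Let $E$ be uniformly convex and uniformly smooth, and let $A:H\to E$ be a linear isometric embedding. The following are equivalent.*

- *(I) Algorithm (3.1) converges strongly to $x^\star$ for all data as in Section 3 for which (W) holds and each $S^{(i)}$ is a $\kappa^{(i)}$-relaxed metric resolvent.*
- *(II) Iteration (4.1) with $S=Q_B$ converges weakly for every maximal monotone $B$ with $0\in B0$, every contraction $f$, every sequence satisfying (W), and every $x_1$.*
- *(III) Either $\dim H\le2$, or $A(H)$ is $1$-complemented in $E$.*

*Proof.* Theorem 3.1 gives (III)⇒(I), and (I)⇒(II) is clear. Assume that (III) fails. We construct an orbit that approaches a cycle of length three.

*Step 1. The operator.* Take $h_0,h_1,h_2$ from Lemma 2.3 and let $P$ be their span. Choose a unit vector $e\perp P$ and put $V=P\oplus\mathbb Re$. A prime will denote the orthogonal projection onto $P$.

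Identify $P$ with $\mathbb C$. Let $K$ be multiplication by $i\sqrt3$ on $P$ and zero on $P^\perp$. We write $K^{-1}$ for its inverse on $P$. Then
$$U=(I-K)(I+K)^{-1}$$
rotates $P$ through $-2\pi/3$ and fixes $P^\perp$. Put $G=\frac12(I-U)$, so that $G(I+K)=K$.

Choose $\delta\in E$ such that the continuous homogeneous function $\Psi(h)=\langle\delta,JAh\rangle$ has positive sum on $\{h_0,Uh_0,U^2h_0\}$. Adding $Ab$ to $\delta$, where $b\in P$, adds $\langle b,\cdot\rangle$ to $\Psi$. This changes the three values by an arbitrary triple with zero sum. We can therefore arrange that
$$0<\Psi(h)<\min\{\Psi(Uh),\Psi(U^2h)\}\tag{4.2}$$
for $h=h_0$, and hence on a closed disc $\Delta\subset P$ centred at $h_0$.

Let $B_0$ consist of the pairs $(Av-t\delta,\varphi)$, with $v\in H$, $t\in\mathbb R$ and $\varphi\in E^*$, such that
$$A^*\varphi=Kv+te,\qquad t\ge0,\qquad\sigma:=\langle\delta,\varphi\rangle-\langle v,e\rangle\ge0,\qquad t\sigma=0.$$
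Since $K$ is skew, the monotonicity product of two such pairs is
$$-(t_1-t_2)(\sigma_1-\sigma_2)=t_1\sigma_2+t_2\sigma_1\ge0.$$
Thus $B_0$ is a monotone cone containing $(0,0)$. Let $B$ be a maximal monotone extension, and let $S=Q_B$.

If a pair in $B_0$ has $\varphi=J(Ay+t\delta)$, then $SA(v+y)=Av-t\delta$. Hence
$$R(v+y)=v+y-2Kv-2te.\tag{4.3}$$
Taking $t=0$ and $y=Kv$, we obtain
$$Rx=Ux\qquad\text{whenever}\qquad\Psi(Gx)\ge\langle x,e\rangle.\tag{4.4}$$

*Step 2. Points at which $R$ differs from $U$.* For $h\in H$ and $t>0$, put
$$q_t(h)=\max_{y\in H}\Big\{\langle h,y\rangle-\tfrac12\|Ay+t\delta\|^2\Big\}-\tfrac12|h|^2.$$
The maximizer $y$ is unique and satisfies $A^*J(Ay+t\delta)=h$. By conjugacy, $q_t$ is continuous and Gâteaux differentiable, with gradient $y-h$. Convexity of the squared norm gives
$$-t\langle\delta,J(Ah+t\delta)\rangle\le q_t(h)\le-\tfrac12|y-h|^2-t\Psi(y).$$
It follows that $|y-h|=O(\sqrt t)$ for bounded $h$, and that
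$$q_t(h+te)/t\to-\Psi(h)\quad\text{uniformly on }\Delta\text{ as }t\downarrow0.\tag{4.5}$$

For $h\in P$ and $t>0$, let $y$ be the maximizer belonging to $h+te$. Put $\varphi=J(Ay+t\delta)$ and $g=h-y'$. Let $y^\perp$ be the component of $y$ orthogonal to $V$, and set
$$v=K^{-1}h+\langle\delta,\varphi\rangle e-y^\perp.$$
These data define a pair in $B_0$. Write $\tilde R=U^{-1}R$. By (4.3), the point
$$\Xi(h,t):=v+y=K^{-1}h+h-g+\big(\langle\delta,\varphi\rangle+\langle y,e\rangle\big)e\in V$$
satisfies
$$\tilde R\,\Xi(h,t)=\Xi(h,t)-2(te-G^*g).\tag{4.6}$$

For large $C$, the function $\Psi(h)-C|h-h_0|^2$ attains its maximum over $\Delta$ at an interior point $h_*$. Put
$$\Theta(h)=C|h-h_0|^2+|h-h_*|^2,\qquad\gamma=\nabla\Theta(h_*)\in P.$$
Then $h_*$ is the unique maximizer of $\Psi-\Theta$ on $\Delta$. Differentiating along the ray through $h_*$ gives $\langle\gamma,h_*\rangle=\Psi(h_*)$.

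Let $h_t$ minimize $q_t(h+te)/t+\Theta(h)$ over $\Delta$. By (4.5), $h_t\to h_*$. For small $t$ the first-order condition therefore holds, and it reads
$$g=t\nabla\Theta(h_t)=t(\gamma+o(1)).$$
Define
$$\xi_*=K^{-1}h_*+h_*+\Psi(h_*)e,\qquad\nu=\frac{e-G^*\gamma}{|e-G^*\gamma|}.$$
By (4.6), we have found points $\zeta_i\in V$ and numbers $\tau_i>0$ with
$$\zeta_i\to\xi_*,\qquad\tau_i\to0,\qquad\tilde R\zeta_i=\zeta_i-\tau_i(\nu+o(1)).\tag{4.7}$$
Since $B_0$ is a cone, $\tilde R(s\zeta_i)=s\tilde R\zeta_i$ for $s>0$. Also, $G\xi_*=h_*$ gives
$$\langle\nu,e\rangle>0,\qquad\langle\xi_*,e\rangle>0,\qquad\langle\nu',\xi_*'\rangle<0.\tag{4.8}$$
By (4.2) and (4.4), $R=U$ near $U\xi_*$ and near $U^2\xi_*$.

*Step 3. The contraction.* By (4.8), there is $\rho>0$ such that, for all small $\varepsilon>0$,
$$\sqrt3\,|\xi_*'+\varepsilon\nu'|\le\sqrt3\,|\xi_*'|-3\rho\varepsilon.$$
Fix a small $\varepsilon$ and a vector $b\in P$, and put
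$$u_j=\xi_*+\varepsilon\nu+U^{-j}b\qquad(j=0,1,2).$$
Define $f=U^{j+1}u_j$ on the closed ball of radius $\rho\varepsilon$ about $U^j\xi_*$. The three balls are at mutual distance $\sqrt3|\xi_*'|-2\rho\varepsilon$. The three values are at mutual distance $\sqrt3|\xi_*'+\varepsilon\nu'|$, which is smaller. By Kirszbraun's theorem, $f$ extends to a contraction of $H$.

Put $\xi_n=U^{1-n}x_n$, and let $j\equiv n-1\pmod3$. As long as $|\xi_n-\xi_*|\le\rho\varepsilon$, iteration (4.1) reads
$$\xi_{n+1}=\beta_nu_j+(1-\beta_n)\begin{cases}\tilde R\xi_n,&j=0,\\ \xi_n,&j=1,2.\end{cases}\tag{4.9}$$
So three steps beginning with $j=0$ take $\xi$ to
$$\tilde R\xi+\sum_{j=0}^2b_j(u_j-\tilde R\xi),\tag{4.10}$$
where
$$b_2=\beta_{n+2},\qquad b_1=(1-\beta_{n+2})\beta_{n+1},\qquad b_0=(1-\beta_{n+2})(1-\beta_{n+1})\beta_n.$$
Every small positive triple $(b_j)$ arises in this way, with $\beta_{n+j}=b_j(1+O(\max_l b_l))$.

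For $b\ne0$, the vectors $u_j-\xi_*$ form a basis of $V$, in which $\nu$ has all coordinates equal to $1/(3\varepsilon)$. As $|b|\to\infty$, all coordinates $c_j$ of $\xi_*$ in this basis tend to $\langle\xi_*,e\rangle/(3\varepsilon\langle\nu,e\rangle)>0$. Fix $b$ so large that every $c_j$ is positive.

*Step 4. The parameters.* Passing to a subsequence, assume that $|\zeta_i-\xi_*|+\tau_i\le4^{-i}$ and that the error $o(1)$ in (4.7) is at most $2^{-i}$. Put $\eta_i=(1-2^{-i})\zeta_i$. Then
$$\eta_i-\tilde R\eta_i=\tau_i\big(\nu+O(2^{-i})\big),\qquad\eta_{i+1}-\tilde R\eta_i=2^{-i-1}\big(\xi_*+O(2^{-i})\big),$$
and $u_j-\tilde R\eta_i=u_j-\xi_*+O(2^{-i})$. For large $i$ we can therefore solve for positive coefficients in (4.10) in two ways.

- Three parameters of the form $\tau_i\big(\frac1{3\varepsilon}+O(2^{-i})\big)$ take $\eta_i$ exactly to itself.
- Three parameters of the form $2^{-i-1}\big(c_j+O(2^{-i})\big)$ take $\eta_i$ exactly to $\eta_{i+1}$.

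The intermediate points are within $O(2^{-i})$ of $\xi_*$, so (4.9) applies to them.

Start at $\eta_{i_0}$, with $i_0$ large. For each $i\ge i_0$, use the first triple $\lceil1/\tau_i\rceil$ times and then the second triple once. Each level $i$ contributes at least a fixed positive amount to $\sum\beta_n$, and $O(2^{-i})$ to $\sum|\beta_{n+1}-\beta_n|$. Thus (W) holds.

We have $\xi_n\to\xi_*$, so $\{x_n\}$ has the three distinct strong cluster points $U^j\xi_*$. Hence (II) fails. □

The last step chose the parameters to suit an arbitrary norm. For more regular norms, the usual parameters fail as well.

**Theorem 4.3.** *Let $\dim H=3$, let $A$ be an isometry whose range is not $1$-complemented, and let the norm of $E$ be of class $C^2$ away from zero. There are a maximal monotone $B$ with $0\in B0$, a contraction $f$, a point $x_1$ and a number $\beta^*>0$ such that (4.1) with $S=Q_B$ diverges for every sequence $\{\beta_n\}\subset(0,\beta^*]$.*

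*Proof.* Use Steps 1–3 above with $b=0$; these steps do not need uniform smoothness. Put $N(y,t)=\frac12\|Ay+t\delta\|^2$ and $\Lambda=\nabla\Psi(h_*)$, so that $\Lambda'=\gamma$. At $(h_*,0)$, the Hessian of $N$ has blocks $I$, $\Lambda$ and $N_{tt}$. Convexity gives $N_{tt}\ge|\Lambda|^2$.

By the implicit function theorem, $y$, $g$ and $\Xi$ extend to $C^1$ functions of $(h,t)$ near $(h_*,0)$. We have $g(h,0)=0$, and at $(h_*,0)$,
$$\partial_ty=e-\Lambda,\qquad\partial_tg=\gamma,\qquad\partial_t\Xi=-\gamma+(1+N_{tt}-|\Lambda|^2)e.$$
The mapping $\Xi(\cdot,0)$ parametrizes the surface $\langle x,e\rangle=\Psi(Gx)$, whose normal at $\xi_*$ is $e-G^*\gamma$. Moreover,
$$\langle\partial_t\Xi,e-G^*\gamma\rangle\ge1+\tfrac34|\gamma|^2>0.$$
So $\Xi$ is a local diffeomorphism, and the points with $t\le0$ fall under (4.4).

Write $w=w^\perp+z\nu$ with $w^\perp\perp\nu$. By (4.4) and (4.6), there is $a>0$ such that, as $w\to0$,
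$$\tilde R(\xi_*+w)=\xi_*+w-\tau(\nu+o(1)),\qquad\tau=a\big(z+o(|w|)\big)_+.\tag{4.11}$$
Put $M=1+4a$. Choose $\sigma>0$ with $(M+1)\sigma\le\min\{\rho,1\}$, and put $\eta=\sigma/4$. Take $\varepsilon$ so small that, for $|w|\le\varepsilon$, the two errors in (4.11) are at most $\eta$ and $\eta\varepsilon$, respectively. Consider
$$\mathcal D=\{w:\ |w^\perp|+2\eta z\le2\eta\varepsilon,\ \ -M\sigma\varepsilon\le z\le\sigma\varepsilon\}.$$
On $\mathcal D$ we have $|w|\le(M+1)\sigma\varepsilon\le\min\{\rho,1\}\varepsilon$.

The step (4.11) increases $|w^\perp|$ by at most $\eta\tau$ and decreases $z$ by an amount in $[\tau/2,2\tau]$. It therefore preserves the first inequality. If $\tau>0$, then $z>-\eta\varepsilon$ and $\tau\le2a\sigma\varepsilon$, so the lower bound on $z$ is preserved too. If $z\ge\sigma\varepsilon/2$, then $\tau\ge a\sigma\varepsilon/4$. In all cases the new value of $z$ is at most $(1-a_1)\sigma\varepsilon$, where $a_1=\min\{1/2,a/8\}$.

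By (4.9), this step is followed by three convex combinations $w\mapsto(1-\beta)w+\beta\varepsilon\nu$. Each preserves the first inequality and the lower bound, and increases $z$ by at most $2\beta\varepsilon$. Hence, with $\beta^*=a_1\sigma/6$ and $x_1=\xi_*$, we have $\xi_n-\xi_*\in\mathcal D$ for all $n$. The iterates $x_n$ thus visit three disjoint closed balls cyclically. □

## 5. Examples

**Example 5.1.** Let $1<p<\infty$, and let $A:L^2[0,1]\to L^p[0,1]$ be the Volterra operator $(Ax)(t)=\int_0^tx(s)\,ds$. The case $p=2$ is used in [8]. Since $A$ has dense range, Theorem 3.1 permits the critical step for all metric resolvents under (W).

**Example 5.2.** Let $1<p<2$, let $A$ be the identity from Euclidean $\mathbb R^2$ to $\ell_p^2$, and let $S$ be the metric projection onto $\{0\}$. The second coordinate of $J(1,t)$ behaves like $t^{p-1}$ as $t\downarrow0$. So $R$ is not Lipschitz continuous, and Theorem 1.1 does not apply. Theorem 3.1 still gives strong convergence at the critical step.

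**Example 5.3.** Let $1<p<\infty$ with $p\ne2$. Independent Gaussian variables span isometric copies of Hilbert space in $L^p[0,1]$. A $1$-complemented subspace of $L^p$ is isometric to an $L^p$-space [1], so it is not Euclidean if its dimension is at least two. By Theorem 4.2, statement (II) fails for *every* isometric embedding into $L^p$ of a Hilbert space of dimension at least three.

**Example 5.4.** Let $a_1,\dots,a_6$ be unit vectors along the diagonals of a regular icosahedron. The identity $\sum_i\langle x,a_i\rangle^4=\frac65|x|^4$ shows that
$$Ax=(5/6)^{1/4}\big(\langle x,a_i\rangle\big)_{i=1}^6$$
is an isometry of $\mathbb R^3$ into $\ell_4^6$. Its range is not $1$-complemented, by [1]. Theorem 4.3 gives a metric resolvent and a contraction for which (4.1) diverges with $\beta_n=1/(n+n_0)$, for all large $n_0$. By Theorem 3.1(a), the same data give convergence with every step size $0<\theta<2$.

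**Remark 5.5.** The contractions in Theorems 4.2 and 4.3 are not constant, and we do not claim the characterization for constant $f$ alone. For metric resolvents and non-isometric operators of rank at least three, we have proved only the sufficient conditions of Theorem 3.1.

## References

[1] T. Ando, *Contractive projections in $L_p$ spaces*, Pacific J. Math., **17**(1966), 391-405.

[2] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris, **280**(1975), 1511-1514.

[3] J. Bourgain, *On dentability and the Bishop-Phelps property*, Israel J. Math., **28**(1977), 265-271.

[4] B. Calvert, *Convergence sets in reflexive Banach spaces*, Proc. Amer. Math. Soc., **47**(1975), 423-428.

[5] A. Cegielski, *Strict pseudocontractions and demicontractions, their properties and applications*, arXiv:2307.07337.

[6] Y. Censor, A. Gibali, S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., **148**(2011), 318-335.

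[7] Y. Censor, A. Segal, *The split common fixed point problem for directed operators*, J. Convex Anal., **16**(2009), 587-600.

[8] M. Eslamian, Y. Shehu, O.S. Iyiola, *A novel iterative algorithm with convergence analysis for split common fixed points and variational inequality problems*, Fixed Point Theory, **22**(2021), 123-140.

[9] J. Garcia Falset, E. Llorens-Fuster, G. Marino, A. Rugiano, *On strong convergence of Halpern's method for quasi-nonexpansive mappings in Hilbert spaces*, Math. Model. Anal., **21**(2016), 63-82.

[10] A.M. Gleason, *Measures on the closed subspaces of a Hilbert space*, J. Math. Mech., **6**(1957), 885-893.

[11] S. He, C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal., 2013, art. ID 942315.

[12] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., **190**(2021), 57-87.

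[13] R. Kraikaew, S. Saejung, *Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces*, J. Optim. Theory Appl., **163**(2014), 399-412.

[14] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15**(2021), 405-418.

[15] P.-E. Maingé, *The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces*, Comput. Math. Appl., **59**(2010), 74-79.

[16] K. Nakajo, *On strong convergence for the split common null point problem in two Banach spaces*, J. Convex Anal., **32**(2025), 1023-1044.

[17] R.T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., **149**(1970), 75-88.

[18] T. Suzuki, *Reich's problem concerning Halpern's convergence*, Arch. Math., **92**(2009), 602-613.

[19] W. Takahashi, *The split common fixed point problem and the shrinking projection method in Banach spaces*, J. Convex Anal., **24**(2017), 1015-1028.

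[20] W. Takahashi, *A strong convergence theorem for solving the split common fixed point problem in two Banach spaces and applications*, Linear Nonlinear Anal., **6**(2020), 473-495.

[21] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., **58**(1992), 486-491.

[22] H.K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl., **298**(2004), 279-291.
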